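# Tight Round–Gap Trade-offs for Lovász–Schrijver LP Relaxations of Vertex Cover and Max Cut

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how fast the Lovász–Schrijver linear programming hierarchy improves the basic relaxations of Vertex Cover and Max Cut, the latter with variables for vertices and edges. Schoenebeck, Trevisan and Tulsiani showed that improving either integrality gap by $\varepsilon$ takes at least $c_\varepsilon n$ rounds. The constant in their proof is doubly exponentially small in $1/\varepsilon$.

We give matching upper and lower bounds for every number of rounds $1\le r\le n$. With $\lambda=\ln(16n/r)$, the worst integrality gap on $n$-vertex graphs is $2-\Theta(\ln\lambda/\lambda)$ for Vertex Cover, $\frac12+\Theta(\ln\lambda/\lambda)$ for Max Cut, and $\Theta(\lambda)$ for Min UnCut. In particular, the best possible constant is $c_\varepsilon=\varepsilon^{\Theta(1/\varepsilon)}$ as $\varepsilon\to0$.

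## 1 Introduction

The lift-and-project procedure of Lovász and Schrijver [LS91], abbreviated LS, turns a relaxation $K$ of a 0/1 program into a chain of relaxations $K\supseteq N(K)\supseteq N^2(K)\supseteq\cdots$ ending at the integer hull. Later members of the chain are more expensive to solve, so one would like to know the integrality gap as a function of the number of rounds.

For Vertex Cover, the first round adds the odd cycle inequalities [LS91]. The arguments of Bar-Yehuda and Even [BE85] and of Monien and Speckenmeyer [MS85] then bound the gap by $2-\Omega(\log\log n/\log n)$. Arora, Bollobás, Lovász and Tourlakis [ABLT06] showed that a gap of $2-\varepsilon$ persists for logarithmically many rounds. For Max Cut, the cycle inequalities leave a gap of $\frac12+o(1)$ [PT94]. For the complementary problem Min UnCut, they give an $O(\log n)$ approximation [GVY96].

Schoenebeck, Trevisan and Tulsiani [STT07] extended the gaps $2-\varepsilon$ and $\frac12+\varepsilon$ to $c_\varepsilon n$ rounds. Their proof needs a graph in which small sets span at most $1+\eta$ edges per vertex, where $\eta$ is exponentially small in $1/\varepsilon$. In a random graph this is guaranteed for sets whose relative size is exponentially small in $1/\eta$. The resulting $c_\varepsilon$ is doubly exponentially small, and $c_\varepsilon n$ drops below one by the time $\varepsilon$ is about $1/\log\log n$.

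### Our Result

We determine how far the theorems of [STT07] can be strengthened. For small $\varepsilon$ and large $n$, the number of rounds needed to improve either gap by $\varepsilon$ is
$$\varepsilon^{\Theta(1/\varepsilon)}\cdot n .$$

This follows from bounds that hold for all $1\le r\le n$ (Theorem 4). Up to the constants in those bounds, $r$ rounds on graphs with $n$ vertices achieve what one round achieves on graphs with $n/r$ vertices. For example, after $n^{0.99}$ rounds the gap of Vertex Cover is still $2-\Theta(\log\log n/\log n)$, and that of Min UnCut is still $\Theta(\log n)$.

We also analyze the random graph $G(n,d/n)$. There is an absolute constant $C$ such that, for $C\le d\le r\le n/d^C$, the $r$-round relaxation of Max Cut has value $\bigl(1-\Theta(\ln d/\ln(n/r))\bigr)|E|$ with high probability (Theorem 6).

Most of the work is in the lower bound. We keep the inductive scheme of [STT07], in which each row of a protection matrix is reduced to "canonical" solutions, but we use different canonical solutions and a different matrix. These let us take $\eta=\Theta(\varepsilon)$, with no assumption on degrees.

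### Lovász–Schrijver versus Stronger Hierarchies

Charikar, Makarychev and Makarychev [CMM09] proved that the gaps $2-\varepsilon$ and $\frac12+\varepsilon$ survive $n^{\gamma(\varepsilon)}$ levels of the stronger Sherali–Adams hierarchy. Our Max Cut bound cannot be obtained that way: Hopkins, Schramm and Trevisan [HST20] showed that $n^\alpha$ levels beat $\frac12$ by a constant, for every fixed $\alpha>0$.

Theorem 6 gives a further separation between the two hierarchies. Fix $\varepsilon>0$ and let $d=n^\delta$ for a small enough constant $\delta>0$. O'Donnell and Schramm [OS19] show that, with high probability, a *constant* number of Sherali–Adams levels bounds the maximum cut of $G(n,d/n)$ by $(\frac12+\varepsilon)|E|$. On the same graphs, $n^{1-\varepsilon}$ rounds of LS have value at least $(1-\varepsilon)|E|$.

Upper bounds in terms of $n/r$ were known for stronger methods. For Sherali–Adams, an $O(\log(n/r))$ bound for Min UnCut follows from [CMM10], as noted in [MT18]. Bansal et al. [BCL+17] approximate Vertex Cover within $2-\varepsilon$ in time $\exp(\varepsilon^{\Omega(1/\varepsilon)}n)\,\mathrm{poly}(n)$, using branching and semidefinite programming. Manurangsi and Trevisan [MT18] do better with Sum-of-Squares. Our upper bounds adapt the conditioning argument of [MT18] to LS. They show that our lower bounds are tight, and do not give faster algorithms.

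## 2 The Lovász–Schrijver Hierarchy

Let $K\subseteq[0,1]^m$ be a polytope, and let $\mathrm{cone}(K)=\{(\mu,\mu x):\mu\ge0,\ x\in K\}$. We regard a symmetric matrix indexed by $0,\dots,m$ as a bilinear form $Y$ on affine functions of variables $X_1,\dots,X_m$. It is a *matrix for* $x$ if
$$Y(1,1)=1\qquad\text{and}\qquad Y(1,X_i)=Y(X_i,X_i)=x_i\ \text{ for all } i.$$
The *row* of an affine function $A$ is $(Y(A,1),Y(A,X_1),\dots,Y(A,X_m))$. If $A(x)>0$, we write $x|A$ for the vector with coordinates $Y(A,X_i)/A(x)$.

A point $x$ belongs to $N(K)$ if there is a matrix for $x$ in which the rows of all $X_i$ and $1-X_i$ lie in $\mathrm{cone}(K)$. This is called a *protection matrix*. Put $N^0(K)=K$ and $N^{t+1}(K)=N(N^t(K))$.

For a graph $G=(V,E)$ we use the same relaxations as [STT07]:
$$VC(G)=\{y\in[0,1]^V:\ y_i+y_j\ge1\ \ \forall ij\in E\},$$
$$MC(G)=\{(y,u)\in[0,1]^{V\cup E}:\ u_{ij}\le y_i+y_j,\ \ u_{ij}\le2-y_i-y_j\ \ \forall ij\in E\}.$$
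Vertex Cover minimizes $\sum y_i$, Max Cut maximizes $\sum u_e$, and Min UnCut minimizes $\sum(1-u_e)$.

The *integrality gap* is the integer optimum divided by the optimum of the relaxation, with $0/0=1$. We denote its worst value over $n$-vertex graphs after $r$ rounds by $g_{VC}(n,r)$, $g_{MC}(n,r)$ and $g_{UC}(n,r)$, respectively.

## 3 Our Results

For integers $k\ge4$ and $r\ge1$, call a graph *$(k,r)$-sparse* if its girth exceeds $40k$ and every set of $s\le120kr$ vertices spans at most $(1+\frac1{80k})s$ edges.

**Lemma 1.** *There is an absolute constant $d_0$ with the following property. If $d\ge d_0$, $k\ge4$, $r\ge1$ and $n/r\ge d^{200k}$, then with probability $1-O(n^{-1/4})$ the graph $G(n,d/n)$ has at least $n$ edges and:*

1. *it can be made $(k,r)$-sparse by deleting at most $\sqrt n$ edges;*
2. *every $\sigma\in\{-1,0,1\}^V$ satisfies*
$$\Bigl|\frac1{|E|}\sum_{ij\in E}\sigma_i\sigma_j-\Bigl(\frac1n\sum_i\sigma_i\Bigr)^2\Bigr|\le\frac{24}{\sqrt d}.$$

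**Lemma 2.** *Let $G$ be $(k,r)$-sparse. Set $y_i=\frac12+\frac1{2k}$ for every vertex and $u_e=1-\frac1k$ for every edge. Then $y\in N^r(VC(G))$ and $(y,u)\in N^r(MC(G))$.*

**Lemma 3.** *Let $G$ have $n$ vertices, let $1\le r\le n$, and put $\lambda=\ln(16n/r)$.*

1. *The gap of Vertex Cover on $G$ after $r$ rounds is at most $2-\frac{\ln(5\lambda)}{640\lambda}$.*
2. *If the $r$-round relaxation of Max Cut has value $(1-\varepsilon)|E|$, then $G$ has a cut of size at least*
$$\Bigl(\frac12+\frac12\Bigl(\frac{32n}{r}\Bigr)^{-80\varepsilon}-64\varepsilon\Bigr)|E|.$$

**Theorem 4.** *For all $1\le r\le n$, with $\lambda=\ln(16n/r)$ and absolute implied constants,*
$$g_{VC}(n,r)=2-\Theta\Bigl(\frac{\ln\lambda}\lambda\Bigr),\qquad g_{MC}(n,r)=\frac12+\Theta\Bigl(\frac{\ln\lambda}\lambda\Bigr),\qquad g_{UC}(n,r)=\Theta(\lambda).$$

*Proof.* We first construct bad instances. We may assume that $n/r$ exceeds a large constant, since otherwise a gap of $1$ suffices.

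Let $k$ be the largest integer with $k^{800k}\le n/r$, so that $k=\Theta(\lambda/\ln\lambda)$. Apply Lemma 1 with $d=k^4$. By part 2, independent sets have $O(n/k)$ vertices, and cuts contain at most a $\frac12+O(1/k^2)$ fraction of the edges. Both estimates remain true after the deletions of part 1. Lemma 2 then gives $g_{VC}\ge2-O(1/k)$ and $g_{MC}\le\frac12+O(1/k)$.

For Min UnCut, let $d$ be a large constant and $k=\lfloor\ln(n/r)/(200\ln d)\rfloor$. Every cut misses at least a third of the edges, while the relaxation pays for at most a $1/k$ fraction. Hence $g_{UC}\ge k/3=\Omega(\lambda)$.

In the other direction, part 1 of Lemma 3 handles Vertex Cover. Put $L=\ln(32n/r)=\Theta(\lambda)$. The cut in part 2 misses at most a $(40L+64)\varepsilon$ fraction of the edges, so $g_{UC}=O(\lambda)$.

For Max Cut, let $\varepsilon_0=\ln L/(400L)$. If $\varepsilon\le\varepsilon_0$, the same cut contains a fraction at least
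$$\tfrac12+\tfrac12L^{-1/5}-64\varepsilon_0\ge\tfrac12+\varepsilon_0$$
of the edges. If $\varepsilon>\varepsilon_0$, a cut containing half of the edges already has ratio at least $\frac12+\frac{\varepsilon_0}2$. $\square$

Solving for $r$ gives the optimal form of the theorems of [STT07].

**Corollary 5.** *There are constants $0<c<C$ such that the following holds for all sufficiently small $\varepsilon>0$ and all $n\ge\varepsilon^{-C/\varepsilon}$. The least $r$ with $g_{VC}(n,r)\le2-\varepsilon$ lies between $\varepsilon^{C/\varepsilon}n$ and $\varepsilon^{c/\varepsilon}n$. So does the least $r$ with $g_{MC}(n,r)\ge\frac12+\varepsilon$.*

**Theorem 6.** *There is an absolute constant $C$ with the following property. If $C\le d\le r\le n/d^C$, then with probability tending to $1$ as $n\to\infty$, the $r$-round relaxation of Max Cut on $G(n,d/n)$ has value*
$$\Bigl(1-\Theta\Bigl(\frac{\ln d}{\ln(n/r)}\Bigr)\Bigr)|E|.$$

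Lemma 1 is a routine computation, given in Appendix A. We prove Lemma 2 in Sections 5 and 6, Lemma 3 in Section 7, and Theorem 6 in Section 8.

## 4 Overview of the Proof

For Lemma 2 we work with independent sets, and start from the vector whose coordinates all equal
$$p=\tfrac12\bigl(1-\tfrac1k\bigr).$$
Think of each round as a query to a vertex, which must then become integral.

The slack $1/k$ is exactly enough to delete one random layer out of $k$ consecutive layers of a tree, provided that the other layers get average value $\frac12$. So we can separate a region from the rest of the graph by deleting a sphere of random radius around it. We make the inside integral, and raise a collar of width $k$ on the outside from $p$ to $\frac12$. Our canonical solutions have this form: they are integral on a set $F$, equal to $\frac12$ near $F$, and equal to $p$ elsewhere.

The set $F$ may grow by $\exp(\Omega(k))$ vertices in one round. In [STT07] the sparsity hypothesis is applied to the whole fixed set, which is why $\eta$ is so small there. We apply it only to a *skeleton* $S\subseteq F$, the closure of the queried vertices under short paths. The skeleton has $O(kr)$ vertices. The rest of $F$ consists of shallow trees, whose size does not matter.

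These trees must stay shallow from round to round. We ensure this by growing new trees only from skeleton vertices that were not already in $F$. Below such a vertex the old collar ends within $k$ steps, whatever happened earlier, so slack is always available at depths between $7k$ and $8k$.

For Lemma 3, we use a fractional solution to assign lengths to the edges. Conditioning on a vertex with value near $\frac12$ moves the values of all vertices close to it. The total variance available is $O(n)$, so within $r$ rounds the small balls around such vertices shrink to $O(n/r)$ points. A random partition then performs as well as it would on a graph of that size.

## 5 Closed Sets in Sparse Graphs

In this section and the next, $G$ is a fixed $(k,r)$-sparse graph. We write $B(W,t)$ for the set of vertices within distance $t$ of $W$.

**Definition 7.** *A set $S\subseteq V$ is* closed *if it contains every path of length at most $40k$ with both ends in $S$.*

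Intersections of closed sets are closed. Hence every set $Q$ has a smallest closed superset $\mathrm{cl}(Q)$, which is monotone in $Q$.

**Claim 8.** *If $|Q|\le r$, then $|\mathrm{cl}(Q)|\le120kr$.*

*Proof.* Start from $Q$. While the current set is not closed, some path of length at most $40k$ has its ends in the set and a nonempty interior disjoint from it. Add that path. Each step adds fewer than $40k$ vertices, and more edges than vertices.

After $3r$ steps we would have $s\le120kr$ vertices spanning at least $s+2r>(1+\frac1{80k})s$ edges. So the process stops sooner. $\square$

Let $S$ be closed. An *$S$-stem* of a vertex $w$ is a path of length at most $20k$ that starts at $w$ and meets $S$ exactly in its last vertex.

Stems are unique. Two distinct stems of $w$ with the same end would contain a cycle of length at most $40k$. Two with different ends would contain a path violating closedness. So each $w\in B(S,20k)$ has a well-defined *root* (the end of its stem) and *depth* (the length of its stem, which is its distance from $S$). If $w\notin S$, it also has a *parent*, the next vertex of its stem.

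By uniqueness, if the depth of $w$ is strictly between $0$ and $20k$, every neighbor of $w$ is its parent or its child. If $w\in S$, every neighbor is in $S$ or is a child of $w$.

**Definition 9.** *A set $F$ is a* thickening *of a closed set $S$ if $S\subseteq F\subseteq B(S,8k)$ and $F$ contains the $S$-stem of each of its vertices.*

For $w\in B(F,k)$, we obtain the $S$-stem of $w$ by taking a shortest path to $F$ and continuing along a stem. Thus:

$(\ast)$ The $S$-stem of $w\in B(F,k)$ has length at most $9k$. It consists of at most $k$ vertices outside $F$, followed by vertices of $F$.

**Claim 10.** *Let $F$ be a thickening of $S$. On any path in $G-F$ with at most $20k$ vertices, the vertices of $B(F,k)$ lie within a subpath of at most $2k$ vertices.*

*Proof.* Let $P$ be the subpath between two vertices $a,b\in B(F,k)$. The union of $P$ with the stems of $a$ and $b$ is connected and has fewer than $38k$ edges, so it is a tree. None of its edges has both ends in $S$. Since $S$ is closed, the tree contains only one vertex of $S$.

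The two stems therefore meet, and their union contains $P$. By $(\ast)$, that union has at most $2k$ vertices outside $F$. $\square$

The last claim of this section is the long-path argument of [ABLT06].

**Claim 11.** *Suppose that $0<|W|\le120kr$ and $G[W]$ has minimum degree at least $2$. Then $G[W]$ contains a path of $20k$ vertices, all of degree $2$ in $G[W]$.*

*Proof.* If some component is a cycle, this follows from the girth.

Otherwise let $q=|E(G[W])|-|W|\le|W|/(80k)$. At most $2q$ vertices have degree $3$ or more. Suppressing the vertices of degree $2$ thus leaves a multigraph with at most $3q$ edges. As $G[W]$ has at least $|W|$ edges, one edge of the multigraph replaces at least $80k/3\ge20k+1$ original edges. $\square$

## 6 The Main Lemma

We treat both polytopes at once. Call the functions $X_v$ and $1-X_v$ (for $v\in V$) and $1-X_v-X_w$ (for $vw\in E$) *atoms*. Let $P_0$ be the set of vectors on which all atoms are nonnegative. Let $P_{t+1}$ consist of those $x$ having a matrix in which the row of every atom lies in $\mathrm{cone}(P_t)$. These sets are convex. Adding the rows of $X_v$ and $1-X_v$ shows that $P_{t+1}\subseteq P_t$.

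**Claim 12.** *Let $x\in P_t$.*

1. *If $0\le z\le x$, then $z\in P_t$.*
2. *Put $y_v=1-x_v$ and $u_{vw}=x_v+x_w$. Then $y\in N^t(VC(G))$ and $(y,u)\in N^t(MC(G))$.*

*Proof.* Both parts are clear for $t=0$. For $t>0$ we use induction, and let $Y$ witness $x\in P_t$.

For part 1, by convexity it suffices to set one coordinate $w$ to zero. Zero out row and column $w$ of $Y$. Substituting $X_w=0$ turns an atom into an atom or into one of the constants $0,1$. So the new row of each atom is a vector of $\mathrm{cone}(P_{t-1})$ with coordinate $w$ zeroed, and induction applies.

Part 2 uses the substitution of [STT07, Section 8]. For an edge $vw$, both $Y(X_v,X_w)$ and $Y(X_v,1-X_v-X_w)=-Y(X_v,X_w)$ are nonnegative, so they vanish. Hence each new coordinate function $f$, namely $1-X_v$ or $X_v+X_w$, satisfies $Y(f,f)=Y(1,f)$. Moreover, $f$ and $1-f$ are sums of atoms. By induction, evaluating $Y$ on the new coordinate functions gives the required protection matrices. $\square$

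**Definition 13.** *A vector $x\in P_0$ is* $t$-canonical *if there are a set $Q$ with $|Q|\le t$ and a thickening $F$ of $S=\mathrm{cl}(Q)$ such that:*

- *$x_w\in\{0,1\}$ for $w\in F$;*
- *$x_w=\frac12$ for $w\in B(F,k)\setminus F$;*
- *$x_w=p$ for all other $w$.*

Such an $x$ is positive outside $F$. So if $x_w=1$, all neighbors of $w$ lie in $F$ and have value $0$.

The all-$p$ vector is $0$-canonical, with $Q=F=\emptyset$. Lemma 2 therefore follows from Claim 12 and the next statement.

**Lemma 14.** *For $0\le t\le r$, every $t$-canonical vector belongs to $P_{r-t}$.*

*Proof.* We use downward induction on $t$. The case $t=r$ holds by definition. Let $t<r$, and let $x$ be $t$-canonical with sets $Q,S,F$.

**The matrix.** Give each $w\notin F$ the weight $\omega_w=1-2x_w\in\{0,\frac1k\}$, and let
$$h(s)=\bigl(\max\{0,\,1-s/4\}\bigr)^2\qquad(s\ge0).$$
By Claim 10, any $6k$ consecutive vertices of a path in $G-F$ have total weight at least $4$. So a path in $G-F$ whose interior has weight $s<4$ has length $m\le6k$. By the girth, there is at most one such path between two distinct vertices $a,b$. If it exists, define
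$$\Gamma_{ab}=(-1)^m\,x_ax_b\,h(s).\tag{1}$$
Set $\Gamma_{aa}=x_a(1-x_a)$, and let all remaining entries be $0$. Let $Y$ be the matrix for $x$ with $Y(X_a,X_b)=x_ax_b+\Gamma_{ab}$. It is symmetric by construction.

**Claim 15.** *$Y(A,A')\ge0$ for all atoms $A,A'$.*

This is a direct calculation, given in Appendix B. It says that the row of every atom $A$ lies in $\mathrm{cone}(P_0)$. In particular, the row is zero if $A(x)=0$. If $A(x)>0$, then $z=x|A$ lies in $P_0$, and we must show that $z\in P_{r-t-1}$.

If $A$ involves only vertices of $F$, then $z=x$, which is also $(t+1)$-canonical. Otherwise choose a vertex $v\notin F$ occurring in $A$. Let $D$ be the set of vertices joined to $v$ by a path in $G-F$ of length less than $7k$. Since $6k+1<7k$, the vectors $z$ and $x$ agree outside $D$.

We will construct a random $(t+1)$-canonical vector $x'$ with $\mathbf E\,x'\ge z$. Induction, convexity and Claim 12(1) then complete the proof.

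**The region to be fixed.** Let $S'=\mathrm{cl}(Q\cup\{v\})$. Then $S'\supseteq S$, and $|S'|\le120kr$ by Claim 8. From now on, roots and depths refer to $S'$. Define
$$H=\{w\in B(S',8k):\ \text{the root of $w$ is not in }F\}.$$
Any path of length at most $20k$ from $w$ to $S'$, stopped at its first vertex in $S'$, is the $S'$-stem of $w$. This gives the first three of the following facts.

(a) *$F$ contains the $S'$-stem of each of its vertices, and so $H\cap F=\emptyset$.* Apply the observation to the $S$-stem.

(b) *Vertices of $H\cap B(F,k)$ have depth less than $k$.* Apply it to the stem in $(\ast)$, and recall that the root is outside $F$.

(c) *$D\subseteq H$, and vertices of $D$ have depth less than $7k$.* Apply it to the path to $v$.

(d) *A vertex of $H$ of depth less than $8k$ has all its neighbors in $H\cup F$.* Its parent and children have the same root as it does, and $S'\subseteq H\cup F$.

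By (b) and (c), $z$ equals $p$ on the vertices of $H$ of depth at least $7k$. Define $\bar z$ on $H$ to equal $z$ at depths up to $7k$, and $\frac12$ at greater depths. Then $\bar z_a+\bar z_b\le1$ on every edge $ab$ of $G[H]$.

**Claim 16.** *For every $W\subseteq H$ there is a random independent set $J$ of $G[W]$ with $\Pr[w\in J]=\bar z_w$ for all $w\in W$.*

*Proof.* We use induction on $|W|$, the empty case being trivial. It is enough to achieve probabilities at least $\bar z_w$, since we can then discard vertices at random.

If some $w$ has at most one neighbor in $W$, sample a set for $W\setminus\{w\}$ and add $w$ whenever no neighbor of it is present.

Otherwise $W\subseteq S'$, because a deepest vertex of $W\setminus S'$ would have at most one neighbor in $W$. Take the path of $20k$ vertices given by Claim 11. It avoids $F$, by (a). Its vertices in $B(F,k)$ lie within a subpath of at most $2k$ vertices, by Claim 10. Its vertices in $D$ lie within a subpath of at most $14k$ vertices, because any two of them are at distance less than $14k$ and the girth exceeds $40k$.

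Removing these subpaths leaves at least $4k>3(k+1)$ vertices in at most three pieces. So there are consecutive vertices $a_0,\dots,a_{k+1}$, all of degree $2$ in $G[W]$, on which $\bar z=p$.

Sample a set $J_0$ for $W\setminus\{a_1,\dots,a_k\}$. Since $p\le\frac12$, we can couple it with unbiased bits $\xi,\xi'$ such that $\xi=1$ whenever $a_0\in J_0$, and $\xi'=1$ whenever $a_{k+1}\in J_0$. Choose $c\in\{1,\dots,k\}$ uniformly and independently. Add to $J_0$:

- each $a_i$ with $1\le i<c$ and $i+\xi$ odd;
- each $a_i$ with $c<i\le k$ and $(k+1-i)+\xi'$ odd.

The result is independent. It contains each of $a_1,\dots,a_k$ with probability $\frac12(1-\frac1k)=p$. $\square$

**The new solutions.** Sample $J$ as in Claim 16 with $W=H$. Independently, choose $\rho$ uniformly from $\{7k+1,\dots,8k\}$. Let $F'$ consist of $F$ and the vertices of $H$ of depth at most $\rho$. By (a), $F'$ is a thickening of $S'$. Define
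$$x'_w=\begin{cases}x_w&w\in F,\\ \mathbf 1[w\in J]&w\in H\text{ of depth less than }\rho,\\ 0&w\in H\text{ of depth }\rho,\\ \frac12&w\in B(F',k)\setminus F',\\ p&\text{otherwise.}\end{cases}$$

To see that $x'\in P_0$, we check that every vertex of value $1$ has only neighbors of value $0$. For a vertex of $F$, this is the remark after Definition 13. For a vertex of $H$, use (d). Its neighbors in $H$ have depth at most $\rho$ and are not in $J$. Its neighbors in $F$ have value $0$, by the same remark. So $x'$ is $(t+1)$-canonical.

Finally we compare $\mathbf E\,x'$ with $z$.

- On $F$, and on the vertices of $H$ of depth at most $7k$, they are equal.
- Outside $F\cup H$ we have $z=x$ by (c), and $x'\ge x$ because $F'\supseteq F$.
- Let $w\in H$ have depth $j>7k$. Given $\rho>j$, the mean of $x'_w$ is $\bar z_w=\frac12$. If $\rho<j$, the stem of $w$ reaches $F'$ in fewer than $k$ steps, so $x'_w=\frac12$. Hence $\mathbf E\,x'_w=\frac12(1-\frac1k)=z_w$.

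Thus $\mathbf E\,x'\ge z$, which proves Lemma 14. $\square$

## 7 Upper Bounds

Let $K$ be $VC(G)$ or $MC(G)$ for an arbitrary $n$-vertex graph $G$. For a point $x\in K$ with vertex coordinates $y_i$, define the *bias* $\beta_i=2y_i-1$. Define the *length* $\ell_{ij}$ of an edge to be $y_i+y_j-1$ for Vertex Cover and $1-u_{ij}$ for Max Cut. In both cases these are affine functions on $K$, and
$$|\beta_i+\beta_j|\le2\ell_{ij}.\tag{2}$$

In this section and the next, distances are shortest-path distances with respect to $\ell$. Let $U=\{i:|\beta_i|\le\frac12\}$. Let $\kappa(x)$ be the largest number of vertices in a closed ball of radius $\frac18$ centered in $U$, or $0$ if $U$ is empty.

**Claim 17.** *Let $x\in N^{t+1}(K)$ with $t\ge0$.*

1. *Every closed walk with an odd number of edges has length at least $1$.*
2. *There is a random $x'\in N^t(K)$ with $\mathbf E\,x'=x$ whose biases satisfy $\mathbf E\sum_j(\beta'_j)^2\ge\sum_j\beta_j^2+\kappa(x)/16$.*

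*Proof.* Fix a vertex $i$. The rows of a protection matrix express $x$ as the mean of a random $x'\in N^t(K)$ with $\beta'_i=\pm1$. Let $W$ be a walk from $i$ to $j$ with $m$ edges. By (2), $|\beta'_i-(-1)^m\beta'_j|\le2\ell'(W)$. Multiplying by $\beta'_i$ and averaging gives
$$(-1)^m\,\mathbf E[\beta'_i\beta'_j]\ge1-2\ell(W).$$
Taking $j=i$ and $m$ odd proves part 1.

Part 2 is trivial if $U$ is empty. Otherwise let $i\in U$ attain $\kappa(x)$. Every $j$ within distance $\frac18$ of $i$ has $|\mathrm{Cov}(\beta'_i,\beta'_j)|\ge\frac34-\frac12=\frac14$. Since $\mathrm{Var}(\beta'_i)\le1$, this gives $\mathrm{Var}(\beta'_j)\ge\frac1{16}$. $\square$

The next lemma is the LS counterpart of the conditioning step in [MT18], which builds on [BRS11, RT12].

**Lemma 18.** *Let $x\in N^r(K)$ with $r\ge1$, let $f$ be a nonnegative affine function on $K$, and let $0<\theta\le1$. Then some $x^*\in N(K)$ satisfies $f(x^*)\le(1+\theta)f(x)$ and $\kappa(x^*)\le32n/(\theta r)$.*

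*Proof.* Iterating Claim 17 gives a martingale $x^0=x,x^1,\dots,x^r$ with $x^t\in N^{r-t}(K)$. The sum of squared biases stays in $[0,n]$, so some $t<r$ has $\mathbf E\,\kappa(x^t)\le16n/r$.

By Markov's inequality, $\kappa(x^t)\le32n/(\theta r)$ with probability at least $1-\theta/2$. Conditioned on this event, the mean of $f(x^t)$ is at most $f(x)/(1-\theta/2)\le(1+\theta)f(x)$. $\square$

We round with the partition of Calinescu, Karloff and Rabani [CKR04]. The probability estimate below is due, up to constants, to Mendel and Naor [MN07].

**Lemma 19.** *Let $x\in N(K)$ and $\kappa(x)\le M$. There is a random partition of $U$ into clusters of at most $M$ vertices, together with a 2-coloring of each cluster, such that:*

1. *an edge of length at most $\frac34$ inside a cluster has ends of different colors;*
2. *for $i\in U$ and $0\le s\le\frac1{32}$, with probability at least $M^{-32s}$ the cluster of $i$ contains all vertices of $U$ within distance $s$ of $i$.*

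*Proof.* Choose $R$ uniformly in $[\frac1{32},\frac3{32}]$, and order $U$ uniformly at random. Assign each vertex of $U$ to the first vertex of $U$ within distance $R$ of it, called its center. A cluster consists of the vertices with a given center, so it has at most $M$ elements.

Color each vertex by the parity of the number of edges on a chosen shortest path to its center. An edge violating part 1 would create an odd closed walk of length at most $\frac3{16}+\frac34<1$, contradicting Claim 17.

Let $\nu(a)$ count the vertices of $U$ within distance $a$ of $i$. Then $1\le\nu(a)\le M$ for $0\le a\le\frac18$. The event in part 2 occurs if the first vertex of $U$ within distance $R+s$ of $i$ is within distance $R-s$. By Jensen's inequality, its probability is at least
$$\mathbf E\,\frac{\nu(R-s)}{\nu(R+s)}\ge\exp\Bigl(-16\int_{1/32}^{3/32}\bigl(\ln\nu(a+s)-\ln\nu(a-s)\bigr)\,da\Bigr).$$
The integral telescopes to at most $2s\ln M$. $\square$

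*Proof of Lemma 3, part 1.* Let $\gamma=\ln(5\lambda)/(640\lambda)$ and $M=e^{5\lambda}$. Apply Lemma 18 to an optimal solution, with $f=\sum y_i$ and $\theta=\gamma$. We obtain $y\in N(VC(G))$ with $\kappa(y)\le2e^\lambda/\gamma\le M$, where we used $\lambda\ge\ln16$.

Let $T=\{i:|y_i-\frac12|\le\gamma\}\subseteq U$. Edges inside $T$ have length at most $2\gamma\le\frac1{32}$. Sample the partition of Lemma 19, and select a random color in each cluster. Let $I$ consist of:

- all $i$ with $y_i<\frac12-\gamma$;
- all $i\in T$ that have the selected color and share a cluster with all their neighbors in $T$.

The set $I$ is independent. Indeed, a neighbor of a vertex of the first kind has value above $\frac12+\gamma$, and Lemma 19(1) rules out edges between vertices of the second kind.

Each $i\in T$ is in $I$ with probability at least $\frac12M^{-64\gamma}=\frac12(5\lambda)^{-1/2}\ge4\gamma$. Since $(1-4\gamma)(\frac12+\gamma)\le\frac12-\gamma$, we have $\Pr[i\notin I]\le y_i/(\frac12+\gamma)$ for $i\in T$. The same bound is immediate for $i\notin T$. The cover $V\setminus I$ thus shows that the gap is at most $2(1+\gamma)/(1+2\gamma)\le2-\gamma$. $\square$

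*Proof of Lemma 3, part 2.* Let $M=32n/r$. Apply Lemma 18 with $\theta=1$, taking $f$ to be the average edge length. We obtain a point of $N(MC(G))$ with average length at most $2\varepsilon$ and $\kappa\le M$.

Sample the partition of Lemma 19, and independently choose $\tau$ uniformly in $[\frac14,\frac12]$. Move all vertices with $|\beta_i|>\tau$, including all of $V\setminus U$, into one extra cluster colored by the sign of $\beta_i$. Then swap the two colors in each cluster independently with probability $\frac12$. The colors define a cut.

Consider an edge of length $\ell\le\frac1{32}$. By (2), the threshold $\tau$ separates its ends with probability at most $8\ell$. So its ends share a cluster with probability at least
$$(1-8\ell)M^{-32\ell}\ge M^{-40\ell}.$$
In that case the edge is cut: for the extra cluster by (2), and for the others by Lemma 19(1). Otherwise it is cut with probability $\frac12$.

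It follows that an edge of any length $\ell$ is cut with probability at least
$$\tfrac12+\tfrac12M^{-40\ell}-32\ell,$$
since this quantity is negative for $\ell>\frac1{32}$. It is convex and decreasing in $\ell$, so averaging over the edges gives the stated bound. $\square$

## 8 Max Cut on Random Graphs

*Proof of Theorem 6.* Let $k=\lfloor\ln(n/r)/(200\ln d)\rfloor$. For $C$ large we have $4\le k\le\ln n$, and we may assume that $G$ satisfies the conclusions of Lemma 1. Write the value of the relaxation as $(1-\varepsilon)|E|$.

Apply Lemma 2 to the $(k,r)$-sparse subgraph, and set $u_e=0$ on the deleted edges. Padding all protection matrices with zeros shows that this point lies in $N^r(MC(G))$. Hence $\varepsilon\le1/k+n^{-1/2}=O(1/k)$.

For the converse we may assume $\varepsilon\le10^{-3}$. Lemma 18 gives a point of $N(MC(G))$ with average length at most $2\varepsilon$ and $\kappa\le M=32n/r$. Call an edge *short* if its length is at most $8\varepsilon$. At least three quarters of the edges are short.

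Let $\sigma_i$ be the sign of $\beta_i$ if $|\beta_i|>\frac14$, and $0$ otherwise. By (2), edges with $\sigma_i\sigma_j=1$ have length above $\frac14$, so they form at most an $8\varepsilon$ fraction of $E$. By Lemma 1(2), edges with $\sigma_i\sigma_j=-1$ then form a fraction at most $8\varepsilon+24/\sqrt d\le\frac14$. Every short edge with an end outside $U$ is of the latter type. So at least half of the edges are short and lie inside $U$.

By Lemma 19, some partition of $U$ into clusters of size at most $M$ has at least a $\frac12M^{-256\varepsilon}$ fraction of $E$ inside clusters. Now give each cluster an independent random sign, and give the value $0$ to $V\setminus U$. Averaging Lemma 1(2) over these vectors yields
$$\frac12M^{-256\varepsilon}\le\frac Mn+\frac{24}{\sqrt d}\le\frac{32}d+\frac{24}{\sqrt d},$$
where we used $r\ge d$. For $C$ large, this gives $\varepsilon=\Omega(\ln d/\ln(n/r))$. $\square$

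## A Proof of Lemma 1

**Short cycles.** The expected number of cycles of length at most $40k$ is at most $d^{40k}\le n^{1/5}$. So with probability at least $1-n^{-3/10}$ there are at most $\sqrt n$ of them. We delete an edge from each.

**Small sets.** For $1\le s\le120kr$, let $i=\lfloor s/(80k)\rfloor+1$. A violating set of size $s$ spans at least $s+i$ edges. As $s<80ki$, the probability that such a set exists is at most
$$\Bigl(\frac{en}s\Bigr)^s\Bigl(\frac{esd}{2n}\Bigr)^{s+i}\le\Bigl((4d)^{80k}\,\frac{2sd}n\Bigr)^i\le\Bigl(\frac{d^{100k}\min\{i,r\}}n\Bigr)^i.$$
The last step uses $s\le120k\min\{i,r\}$ and $d\ge d_0$.

Since $d^{100k}\le\sqrt{n/r}$, the base of the last power is at most $i/\sqrt n$, and also at most $\sqrt{r/n}\le\frac12$. Each $i$ arises from at most $80k$ values of $s$. The total probability is therefore at most
$$\frac{80k}{\sqrt n}\sum_{i\ge1}i\,2^{1-i}=O\Bigl(\frac{\ln n}{\sqrt n}\Bigr).$$

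**Discrepancy.** For fixed $\sigma$, the quantity $\sum_{ij\in E}\sigma_i\sigma_j$ is a sum of independent terms, each within $1$ of its mean, with total variance at most $dn/2$. By Bernstein's inequality, it deviates from its mean by more than $2n\sqrt d$ with probability at most $2e^{-2n}$. The mean is within $d/2$ of $\frac d{2n}(\sum_i\sigma_i)^2$. So, except with probability $2\cdot3^ne^{-2n}$, all $\sigma$ satisfy
$$\Bigl|\sum_{ij\in E}\sigma_i\sigma_j-\frac{dn}2\Bigl(\frac1n\sum_i\sigma_i\Bigr)^2\Bigr|\le3n\sqrt d .$$
The all-ones vector gives $\bigl||E|-dn/2\bigr|\le3n\sqrt d$, and hence $|E|\ge dn/4\ge n$. Replacing $dn/2$ by $|E|$ and dividing by $|E|$ proves part 2. $\square$

## B Proof of Claim 15

The matrix $\Gamma$ vanishes on rows indexed by $F$. So for $w\in F$ we may replace $X_w$ by the constant $x_w$. By the remark after Definition 13, each atom then becomes a nonnegative constant or an atom of $G-F$. The claim is clear for constants, so assume that $A$ and $A'$ are atoms of $G-F$.

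Write $\delta=1/k$ and $\Delta f(s)=(f(s)-f(s+\delta))/\delta$. The function $-h'(s)=\frac12\max\{0,1-s/4\}$ is nonincreasing and $\frac18$-Lipschitz. Hence
$$0\le h\le1,\qquad0\le\Delta h\le\tfrac12,\qquad0\le\Delta^2h\le\tfrac18.\tag{3}$$

**Case 1: $A$ and $A'$ share a vertex.** For an edge $ab$, equation (1) gives $Y(X_a,X_b)=0$. So on a single vertex or edge, $Y$ is the moment matrix of a distribution over independent sets, and the claim holds.

The remaining possibility is $A=1-X_w-X_a$ and $A'=1-X_w-X_b$ with $a\ne b$. Then
$$\begin{aligned}Y(A,A')&=1-x_w-x_a-x_b+x_ax_b\bigl(1+h(\omega_w)\bigr)\\&=2\bigl(\tfrac12-x_a\bigr)\bigl(\tfrac12-x_b\bigr)+\tfrac12\omega_w-x_ax_b\bigl(1-h(\omega_w)\bigr).\end{aligned}$$
This is nonnegative because $x_a,x_b\le\frac12$ and $1-h(\omega_w)\le\frac12\omega_w$.

**Case 2: $A$ and $A'$ have disjoint vertex sets.** If these sets are more than $6k$ apart in $G-F$, then $Y(A,A')=A(x)A'(x)\ge0$.

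Otherwise take a shortest path between them in $G-F$, and let $s$ be the weight of its interior. The other vertex of each edge atom extends this path by one step. By the girth, formula (1) holds for all pairs of distinct vertices on the extended path, including those for which $h$ vanishes.

Let $a$ be the vertex of $A$ on the shortest path, and let $b$ be the other vertex of $A$, if there is one. Define an operator $T_A$ by
$$T_Af(s)=\begin{cases}x_af(s)&A=X_a\text{ or }A=1-X_a,\\ x_af(s)-x_bf(s+\omega_a)&A=1-X_a-X_b.\end{cases}$$
Define $T_{A'}$ in the same way. Expanding with (1) gives
$$Y(A,A')=A(x)A'(x)\pm(T_AT_{A'}h)(s).$$
We have $T_A=A(x)R_A$, where $R_A$ is the following operator.

| Atom | $A(x)$ | $R_A$ |
|---|---|---|
| $X_a$ | $x_a$ | $1$ |
| $1-X_a$ | $1-x_a$ | $x_a/(1-x_a)$, a scalar in $[0,1]$ |
| edge, $\omega_a=0$ | $\omega_b/2$ | $1$ |
| edge, $\omega_a=\omega_b=\delta$ | $\delta$ | $p\Delta$ |
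| edge, $\omega_a=\delta$, $\omega_b=0$ | $\delta/2$ | $\Delta-1$ |

It suffices to show that $|R_AR_{A'}h|\le1$. This follows directly from (3), except for the upper bound on
$$(\Delta-1)^2h=h-2\Delta h+\Delta^2h.$$
For $s\ge1$, this expression is at most $\frac9{16}+\frac18<1$. For $s\le1$ we have $\Delta h(s)\ge\frac14$, so it is at most $1-\frac12+\frac18<1$. $\square$
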